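# On the Worst Case of Branch and Bound for Maximum Clique: for large $k$ and $n/k$, coloring and theta bounds, and all polynomial-time bounds unless NP = coNP, leave $(n/k)^{(1-\varepsilon)k}$ subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Exact algorithms for the Maximum Clique Problem (MCP) usually branch on a vertex and prune with an upper bound on the clique number. We determine their worst-case exponent on graphs of order $n$ and clique number $k$, when $k$ and $n/k$ are both large.

Exhaustive search meets at most $2(en/k)^k$ subproblems. We prove that $(n/k)^{(1-\varepsilon)k}$ subproblems are necessary with any coloring bound, and even with the Lovász theta function. Unless NP = coNP, the same holds, for infinitely many $k$, with every bound that can be computed or verified in polynomial time. The algorithm may know the optimum, branch optimally, split joins and disjoint unions, and discard subproblems dominated by stored ones. In the same range, matrix multiplication solves MCP in time $n^{O(1)}(n/k)^{0.8k}$.

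## 1. Introduction

An *exhaustive search* solves an optimization problem by visiting every feasible solution. For MCP on a graph of order $n$ and clique number $k$ there are at most $(en/k)^k$ of them.

A *branch and bound* algorithm skips a part of the search whenever an upper bound shows that this part holds nothing better than the best solution known. Forty years of work on MCP have produced a series of such bounds, among them colorings, fractional colorings, MaxSAT reasoning and semidefinite relaxations. They save a great deal in practice. We ask whether any of them, or any bound invented later, reduces the *worst-case* exponent.

When $k$ and $n/k$ are large the answer is negative.

- With any bound that is no stronger than the theta function, some graphs require $(n/k)^{(1-\varepsilon)k}$ subproblems (Proposition 6.2). This is unconditional and includes optimal colorings.
- Unless NP = coNP, the same holds for infinitely many $k$ with any bound that has polynomial-time checkable certificates (Proposition 6.3). The order $n$ may be linear or polynomial in $k$.

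Both results allow any choice of branching vertices, as well as the splitting and dominance rules of Section 6. They do not cover Russian doll bounds, clause learning, or reductions based on vertex exchange or symmetry.

## 2. Notations and Definitions

Graphs are finite and simple. We write $N(v)$ for the neighborhood of $v$, and $G[P]$ for the subgraph induced by $P$. The *clique number*, *fractional chromatic number* and *chromatic number* are $\omega$, $\chi_f$ and $\chi$. The *join* of two disjoint graphs is their union together with all edges between them.

The *theta bound* $\bar\vartheta(G)$ is the Lovász number of the complement of $G$. It is the largest sum of entries of a positive semidefinite matrix of trace 1, indexed by $V(G)$, that vanishes at all pairs of distinct nonadjacent vertices. Extending a matrix by zeros shows that $\bar\vartheta(G')\le\bar\vartheta(G)$ for every subgraph $G'$ of $G$, induced or not.

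**Proposition 2.1** (Lovász [15]). *For every graph,* $\omega\le\bar\vartheta\le\chi_f\le\chi$.

A *bounding function* $b$ assigns to each graph $G$ and set $P\subseteq V(G)$ an integer with
$$\omega(G[P])\le b(G,P)\le |P|.$$
It is *no stronger than theta* if always $b(G,P)\ge\lfloor\bar\vartheta(G[P])\rfloor$. It is *certifiable* if the set of triples $(G,P,t)$ with $b(G,P)\le t$ belongs to NP.

The chromatic number has both properties. A polynomial-time heuristic bound may depend on auxiliary data of polynomial size, such as a vertex order. If it is valid for all such data, its minimum over them is certifiable. This applies to the MaxSAT bound of [14] and the infra-chromatic bound of [23].

**Proposition 2.2.** *For every $\eta>0$ there is $d$ with the following property. For every $p$ one can construct, in time polynomial in $p$, a graph of order $p$ and maximum degree at most $d$ that has an edge between any two disjoint sets of at least $\eta p$ vertices.*

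**Proof.** There are polynomial-time constructible expanders of every order, with constant degree and edge expansion bounded away from zero [8]. In them, the balls around a set of $\eta p$ vertices grow by a constant factor until they hold more than $p/2$ vertices. So any two such sets are within a constant distance. Join all pairs of distinct vertices within that distance. ∎

## 3. The Complexity of Maximum Clique Search

We list the earlier bounds closest to ours.

$O(1.1996^n)$. Xiao and Nagamochi (2017) [24] obtain this running time for all graphs by branching and reduction rules.

$n^{O(1)}(3en/k)^{0.792k}$. Nešetřil and Poljak (1985) [18] reduce MCP to matrix multiplication. The stated exponent uses [7]; see Proposition 7.1.

$2^{\Omega(n)}$. Chvátal (1977) [6] proved this lower bound for a system of recursive proofs for the stability number of sparse random graphs. His system includes coloring arguments.

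$\Omega(2^{0.2n})$. Practical algorithms descend from the coloring method of Balas and Yu [3]; see Prosser [20]. Lavnikevich (2013) [13] gave this lower bound for them on joins of 5-cycles, motivated by the lack of tight worst-case estimates. That paper is our starting point.

$n^{\Omega(k)}$. Beyersdorff, Galesi and Lauria (2013) [4] proved such bounds for tree-like resolution. One of their families consists of complete multipartite graphs, which a coloring settles at once. Atserias et al. (2021) [2] proved such a bound for regular resolution on random graphs with $k\ll n^{1/4}$, and applied it to several practical algorithms. A preprint of Atserias (2026) [1] announces one for general resolution.

These lower bounds concern particular methods of reasoning. For coloring algorithms they leave open the constant in front of $k$, which decides the comparison with matrix multiplication. We determine that constant, and under NP ≠ coNP we do so for all certifiable bounds.

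## 4. Projection Systems

A *projection system*, or Label Cover instance, is a bipartite graph between a set $I$ of *blocks* and a set $Y$ of *points*, with a finite set $\Sigma$ of *labels* and a map $\pi_{iy}$ defined on $\Sigma$ for each edge $iy$. All blocks have the same degree, and so do all points. We write $\Gamma(i)$ for the set of points adjacent to block $i$.

The *value* of the system is the largest fraction of edges with $\pi_{iy}(\lambda_i)=g_y$, over all labelings $\lambda\in\Sigma^I$ and all assignments $g$ of values to the points.

A point $y$ is *agreeing* under $\lambda$ if it has distinct neighbors $i,j$ with $\pi_{iy}(\lambda_i)=\pi_{jy}(\lambda_j)$. The system is *$s$-discordant* if under every labeling at most a fraction $s$ of the points are agreeing. This is the agreement soundness of Feige [10] and Moshkovitz [17].

The *consistency graph* $F$, as in [11], has vertex set $I\times\Sigma$. Its vertices $(i,\sigma)$ and $(j,\tau)$ are adjacent if $i\ne j$ and $\pi_{iy}(\sigma)=\pi_{jy}(\tau)$ for all $y\in\Gamma(i)\cap\Gamma(j)$. For $A\subseteq I$ put $F_A=F[A\times\Sigma]$.

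Two simple operations preserve $s$-discordance and the point degree. Taking disjoint copies of a system replaces $F$ by the join of its copies. Replacing each point by the same number of copies leaves $F$ unchanged.

The *$u$-fold repetition* of a system has blocks $I^u$, points $Y^u$ and labels $\Sigma^u$. Adjacency and maps are defined coordinatewise.

**Proposition 4.1** (Raz [22], in the form of Dinur and Steurer [9]). *If a system has value at most $\gamma$, where $0<\gamma<1$, its $u$-fold repetition has value at most $\big(2\sqrt\gamma/(1+\gamma)\big)^{u/2}$.*

The next step is a simple form of the degree reduction in [17].

**Proposition 4.2.** *Let a system have value $\gamma$ and point degree at least $D\ge2$. Replace each point $y$ by one point for every $D$-subset of its neighbors, adjacent to that subset and with the same maps. The result is a $D^2\gamma$-discordant system with point degree $D$ and the same consistency graph.*

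**Proof.** Two blocks share a replacement of $y$ exactly when they shared $y$, so $F$ is unchanged. Fix a labeling, and let $f_y$ be the largest fraction of the neighbors of $y$ that project to a common value. The average of $f_y$ is at most $\gamma$. Two distinct random neighbors of $y$ agree with probability at most $f_y$. Hence a random replacement of $y$ is agreeing with probability at most $\binom D2 f_y$. ∎

**Proposition 4.3.** *Fix $D\ge2$ and $s>0$. A 3-CNF formula $\varphi$ can be converted in polynomial time into a system with point degree $D$, whose block degree and number of labels depend only on $D$ and $s$, such that:*

(a) *if $\varphi$ is satisfiable, then $\omega(F_A)\ge|A|$ for every $A\subseteq I$;*

(b) *if $\varphi$ is unsatisfiable, then the system is $s$-discordant.*

**Proof.** By the PCP theorem in the form of [10], $\varphi$ can be converted into a formula with three distinct variables per clause and five clauses per variable. This formula is satisfiable if $\varphi$ is. Otherwise every assignment violates at least a fixed positive fraction of its clauses.

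Take the clauses as blocks and the variables as points. The labels of a clause are its seven satisfying assignments, and the maps read off the variables. The value is 1 in case (a), and is at most an absolute constant below 1 in case (b). Repeat a constant number of times, so that the point degree is at least $D$ and the value in case (b) is at most $s/D^2$. Then apply Proposition 4.2. In case (a), a labeling of value 1 is a clique of $F$ meeting every block. ∎

For the unconditional result we use the Mermin–Peres square [16]. The link between such operator solutions and the theta function is well known [5].

**Proposition 4.4.** *For every $D\ge2$ and $s>0$ there is an $s$-discordant system with point degree $D$ such that any disjoint union of its copies satisfies $\bar\vartheta(F_A)\ge|A|$ for every nonempty set $A$ of blocks.*

**Proof.** Take as points the cells of a $3\times3$ array, and as blocks its rows and columns. A label assigns signs $\sigma_y=\pm1$ to the cells of a block, with product $-1$ for the last column and $+1$ for the other blocks. Put $\pi_{iy}(\sigma)=\sigma_y$. The rows and the columns prescribe different products for all nine cells, so the value is below 1.

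Let $\alpha=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\beta=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. Place the following symmetric involutions $O_y$ in the cells:
$$\begin{matrix}\alpha\otimes 1&1\otimes\alpha&\alpha\otimes\alpha\\ 1\otimes\beta&\beta\otimes1&\beta\otimes\beta\\ \alpha\otimes\beta&\beta\otimes\alpha&\alpha\beta\otimes\beta\alpha\end{matrix}$$
The matrices of a block commute, and their product is the prescribed sign times the identity. Put
$$\Pi_{i,\sigma}=\prod_{y\in\Gamma(i)}\tfrac12(1+\sigma_yO_y).$$
These are orthogonal projections, and the same expression vanishes for sign vectors with the wrong product. Therefore
$$\sum_{\sigma\in\Sigma}\Pi_{i,\sigma}=1,\qquad \Pi_v\Pi_{v'}=0\ \text{ for distinct nonadjacent }v,v'\in V(F).\tag{1}$$

Tensor products of the projections satisfy (1) for every repetition of the system. Take a sufficiently high repetition and apply Proposition 4.2. In a disjoint union of copies, use the same projections for every copy. Then (1) still holds.

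Fix a unit vector $x$ and put $x_v=\Pi_vx$. The vectors of one block are orthogonal and sum to $x$. So the Gram matrix of the $x_v$, $v\in A\times\Sigma$, has trace $|A|$ and sum of entries $|A|^2$. It vanishes at distinct nonadjacent pairs. Dividing it by $|A|$ gives the claim. ∎

## 5. The Packing Graph

We need a graph whose clique number is still hard to bound after almost $k$ vertices have been chosen. Its vertices will be labeled sets of points. Disjoint sets are compatible whatever their labels are, while overlapping sets are compatible only if their labels agree. In a discordant system a clique is thus nearly a packing, and almost perfect packings are plentiful. But to exclude much larger cliques one must exclude consistent labelings. A further coordinate, the *probe*, adds a few conflicts that defeat splitting and dominance.

Fix an integer $q\ge16$ and put
$$\delta=1/q,\qquad \mu=(6q)^q,\qquad \rho=2q\mu,\qquad D=\rho q^2 .$$
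Let $\mathcal L$ be a system with $p$ blocks, block degree $a_0$ and point degree $D$. Put $\kappa=p/q^2$. Let $X$ be the graph on $I$ given by Proposition 2.2 with $\eta=\delta^3$, and let $d$ be its degree bound. Note that $\delta p=q\kappa$ and $\delta^3p=\delta\kappa$.

Let $k$ and $n$ be integers, and suppose that
$$\kappa\ge q,\qquad (1+\delta)\kappa\le k\le(1+2\delta)\kappa,\qquad n\ge c_0k.\tag{2}$$
Let $h$ be the largest multiple of $a_0$ for which $R=\mu^h$ satisfies $R^{1+2\delta}\le n/k$, and put $a=\rho h$. We choose the constant $c_0=c_0(q,a_0,|\Sigma|)\ge2$ so large that (2) implies
$$h\ge q,\qquad 3^{q^2}\le R^\delta,\qquad 2q^2|\Sigma|(da+1)\le R^\delta,\qquad R\ge(n/k)^{1-3\delta}.\tag{3}$$
This is possible because $R>(n/k)^{1-2\delta}\mu^{-a_0}$ and $a$ is proportional to $\log R$.

Replace every point by $a/a_0$ copies, and let $\Gamma$ refer to the new system. Its block degree is $a$, and it has $m=pa/D=\kappa h$ points.

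A *probe* of block $i$ is either the symbol $\bot$ or a pair $(j,y)$ with $ij\in E(X)$ and $y\in\Gamma(j)$. The *packing graph* $H$ has the vertices $(i,\sigma,S,z)$, where $i\in I$, $\sigma\in\Sigma$, $S$ is an $h$-subset of $\Gamma(i)$, and $z$ is a probe of $i$. Two vertices $(i,\sigma,S,z)$ and $(j,\tau,T,z')$ are adjacent unless one of the following holds:

1. $i=j$;
2. some $y\in S\cap T$ has $\pi_{iy}(\sigma)\ne\pi_{jy}(\tau)$;
3. $z=(j,y)$ with $y\in T$, or $z'=(i,y)$ with $y\in S$.

**Proposition 5.1.** *We have $\binom ah\le R^{1+\delta}$, and $H$ has at most $n/2$ vertices.*

**Proof.** First, $\binom ah\le(e\rho)^h\le(6q\mu)^h=R^{1+\delta}$. By (3), the order of $H$ is then at most
$$p\,|\Sigma|\,(da+1)R^{1+\delta}\le\tfrac12\kappa R^{1+2\delta}\le n/2.\qquad ∎$$

Let $G=G(\mathcal L,k,n)$ be the disjoint union of $H$, a clique on $k$ vertices, and enough isolated vertices to reach order $n$. For fixed $q$, $a_0$ and $|\Sigma|$, it can be built in time polynomial in $n$.

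**Proposition 5.2.** *If $\mathcal L$ is $(\delta/D)$-discordant, then $\omega(G)=k$.*

**Proof.** The vertices of a clique $C$ of $H$ lie in distinct blocks, so their labels extend to a labeling. A point that lies in two of their sets is agreeing, and no point lies in more than $D$ of them. Hence
$$|C|\,h\le m+D\cdot(\delta/D)m=(1+\delta)\kappa h\le kh.\qquad ∎$$

Call $P\subseteq V(G)$ *rich* if there is a set $A$ of at least $q\kappa$ blocks such that $P$ contains a vertex $(i,\sigma,S,\bot)$ for every $i\in A$ and $\sigma\in\Sigma$.

**Proposition 5.3.** *If $P$ is rich, then $G[P]$ has a subgraph isomorphic to some $F_A$ with $|A|\ge q\kappa$.*

**Proof.** Choose one such vertex for each $(i,\sigma)\in A\times\Sigma$. For a pair adjacent in $F$, none of the conditions 1–3 holds. ∎

## 6. The Maximum Clique Algorithm (pseudo-code)

A *subproblem* is a pair $(Q,P)$, where $Q$ is a clique and every vertex of the *candidate set* $P$ is adjacent to all of $Q$. The basic algorithm starts from any clique $Q_{max}$ and calls SEARCH$(\emptyset,V(G))$.

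```
void SEARCH(clique Q, set P) {
    if (|Q| > |Q_max|) Q_max = Q;
    // step A1. Bounding
    if (|Q| + b(G,P) <= |Q_max|) return;
    // step A2. Dominance (optional)
    if (some finished call (Q',P') has P ⊆ P' and |Q| <= |Q'|) return;
    // step A3. Branching
    v = any vertex of P;
    SEARCH(Q + v, P ∩ N(v));
    SEARCH(Q, P - v);
}
```

We prove the lower bounds for a more permissive object. A *$(b,t)$-search* of $G$ is a finite acyclic digraph whose nodes carry subproblems. Its root carries $(\emptyset,V(G))$. Each node $(Q,P)$ is handled by one of four rules.

- **Bounding.** The node has no children, and $b(G,P)\le t$.
- **Branching.** Its children are $(Q+v,\,P\cap N(v))$ and $(Q,\,P-v)$ for some $v\in P$.
- **Splitting.** Its children are $(Q,P_1)$ and $(Q,P_2)$, where $G[P]$ is the join or the disjoint union of $G[P_1]$ and $G[P_2]$.
- **Dominance.** Its only child is a subproblem $(Q',P')$ with $P\subseteq P'$ and $|Q|\le|Q'|$.

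The *size* of a search is the number of distinct candidate sets in it.

Every run of SEARCH is a $(b,\omega(G))$-search. The scheme of [13] gives a $(\chi,\omega(G))$-search for every ordering and coloring heuristic: each pass through its loop is a branching, and leaving the loop is a bounding. A filter that deletes or forces a vertex because of a bound is a branching with one bounded child. Values $t>\omega(G)$ allow approximate algorithms.

An algorithm that uses the first three rules and a table of solved candidate sets is also covered. Replace each table look-up by a copy of the computation that made the entry, with $Q$ adjusted. This creates no new candidate set.

The next proof uses an adversary in the manner of Pudlák and Impagliazzo [21], followed by a bottleneck count in the manner of Haken [12].

**Proposition 6.1.** *Let $G=G(\mathcal L,k,n)$. A search of $G$ that applies the bounding rule to no rich set has size at least $(n/k)^{(1-15\delta)k}$.*

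**Proof.** Put $M=\mu^{h-1}$ and $\ell=\lfloor(1-5\delta)\kappa\rfloor$. By (2) and (3),
$$M\ge R^{1-\delta},\qquad \ell\ge(1-6\delta)\kappa .$$
For each vector $\xi\in\{1,\dots,M\}^I$ we define a walk from the root. The walk keeps a set $K$ of *accepted* vertices, a set of *rejected* vertices, a set $U$ of *used* points, a set $A$ of *active* blocks and a set $Z$ of *lost* blocks. Initially $A=I$ and the other sets are empty.

A probe $(j,y)$ is *blocked* if $K$ has a vertex of block $j$ whose set contains $y$. The probe $\bot$ is never blocked. A vertex $(i,\sigma,S,z)$ of $H$ is *free* if $i\in A$, $S\cap U=\emptyset$, $z$ is not blocked, and the vertex has not been rejected. The set of free vertices will only shrink.

At each node $(Q,P)$ of the walk we maintain:

- (I1) every free vertex lies in $P$, and $|Q|\ge|K|$;
- (I2) every active block $i$ has no accepted vertex, fewer than $\xi_i$ rejected vertices, and at least $\delta a=2\mu h$ unused points;
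- (I3) no edge of $X$ joins $A$ to $Z$, and $|Z|<\delta^3p$;
- (I4) $|A|\ge\delta p$.

*Step 1: a supply of free vertices.* Let $i$ be active, let $\sigma$ be a label, and let $z$ be an unblocked probe of $i$. Let $W\subseteq\Gamma(i)\setminus U$ have at least $\mu h$ points, and let $y\in W$. At least
$$\binom{\mu h-1}{h-1}\ge M$$
of the $h$-subsets of $W$ contain $y$. Fewer than $M$ vertices of block $i$ have been rejected. So there is a free vertex $(i,\sigma,S,z)$ with $y\in S\subseteq W$.

With (I1), (I2) and (I4), this shows that $P$ is rich. Thus the walk never meets a bounding node.

*Step 2: many blocks stay active.* The walk stops as soon as $|K|=\ell$. Each accepted vertex will add at most $h+1$ points to $U$, so
$$|U|\le\ell(h+1)\le(1-5\delta)(1+\delta)m\le(1-4\delta)m .$$
It follows that
$$\sum_{i\in I}|\Gamma(i)\setminus U|=D(m-|U|)\ge4\delta pa .$$
Hence at least $3\delta p$ blocks have $\delta a$ or more unused points. A block will leave $A$ only when it has fewer than $\delta a$ unused points, receives an accepted vertex, or is lost. So (I3) gives
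$$|A|\ge3\delta p-\delta^2p-\delta^3p\ge\delta p,$$
which is (I4). It remains to preserve (I1)–(I3).

*Step 3: the moves.*

*Dominance.* Go to the child. The candidate set and $|Q|$ do not decrease, so the invariants hold.

*Branching on a vertex $v$ that is not free.* Go to $(Q,P-v)$.

*Branching on a free vertex $v=(i,\sigma,S,z)$.* If fewer than $\xi_i-1$ vertices of block $i$ have been rejected, reject $v$ and go to $(Q,P-v)$.

Otherwise accept $v$ and go to $(Q+v,P\cap N(v))$. Add to $U$ the set $S$ and, if $z\ne\bot$, the point of $z$. Remove from $A$ the block $i$ and all blocks with fewer than $\delta a$ unused points. A vertex that is still free lies in another block, its set avoids $S$ and the point of $z$, and its probe is not blocked. It is therefore adjacent to $v$, and (I1) holds.

*Splitting a disjoint union.* Take two free vertices and an active block that contains neither. Their sets and probes involve at most $2h+2\le\mu h$ points. By Step 1, the chosen block has a free vertex with probe $\bot$ whose set avoids these points. This vertex is adjacent to both. So all free vertices lie in one part, and we go to that part.

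*Splitting a join.* The free vertices of an active block are pairwise nonadjacent, so they lie in one part. This partitions $A$ into $A_1$ and $A_2$.

Suppose that $i,j\in A$ and $ij\in E(X)$. Choose $y\in\Gamma(j)\setminus U$. The probe $(j,y)$ is unblocked by (I2). Step 1 gives a free vertex of block $i$ with this probe, and a free vertex of block $j$ whose set contains $y$. These two are nonadjacent. Hence no edge of $X$ joins $A_1$ to $A_2$.

Go to the part with more active blocks, taking the first part in case of a tie. Move the other active blocks to $Z$. No edge of $X$ joins the new $A$ to the new $Z$, and the new $A$ has at least $\delta p/2\ge\delta^3p$ blocks. The choice of $X$ forces $|Z|<\delta^3p$, so (I3) holds.

The search is finite and acyclic, and the walk meets no bounding node. Every walk therefore reaches $|K|=\ell$.

*Step 4: there are many final sets $K$.* If two walks differ, then at their first difference one accepts a vertex that the other rejects. A rejected vertex is never accepted later, so their final sets $K$ differ. Thus $K$ determines the walk, and with it $\xi_i$ for each of the $\ell$ blocks of $K$. Consequently at least $M^\ell$ different final sets $K$ occur.

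*Step 5: few of them share a final candidate set.* Let $P$ be the final candidate set of some walk. By (I1) we can fix a clique $Q_P$ of $\ell$ vertices, each adjacent to all of $P$. Since $P$ meets $H$, this clique lies in $H$.

Consider any walk that ends with candidate set $P$. Every active block has a free vertex in $P$, so none of the $\ell$ blocks of $Q_P$ is active. By (I4) and the choice of $X$, fewer than $\delta^3p=\delta\kappa$ of these blocks have no active neighbor in $X$.

Let $(j,\tau,T,z')\in Q_P$, where $j$ has an active neighbor $i$ in $X$, and let $y\in T$. If the probe $(j,y)$ were unblocked, Step 1 would put into $P$ a vertex of block $i$ with this probe. That vertex is not adjacent to $(j,\tau,T,z')$, a contradiction. So $K$ has a vertex in block $j$, and its set contains every $y\in T$. Both sets have $h$ points, so they are equal.

Given $P$, we can therefore describe $K$ as follows. For each block, say whether it has no vertex of $K$, has one whose set is copied from $Q_P$, or has one with another set. List the sets of the last kind, of which there are fewer than $\delta\kappa$. Then list all labels and probes. By (3) and Proposition 5.1, the number of descriptions is at most
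$$3^p\binom ah^{\delta\kappa}\big(|\Sigma|(da+1)\big)^\ell\le R^{(3\delta+\delta^2)\kappa}.$$

Steps 4 and 5 show that the size of the search is at least
$$R^{\left((1-\delta)(1-6\delta)-3\delta-\delta^2\right)\kappa}\ge R^{(1-10\delta)\kappa}.$$
Finally, $R\ge(n/k)^{1-3\delta}$ and $\kappa\ge(1-2\delta)k$. ∎

We now obtain the two main results.

**Proposition 6.2.** *For every $\varepsilon\in(0,1)$ there is $c$ with the following property. For all integers $k\ge c$ and $n\ge ck$ there is a graph of order $n$ and clique number $k$ on which every $(b,t)$-search, with $b$ no stronger than theta and $t\le k/\varepsilon$, has size at least*
$$(n/k)^{(1-\varepsilon)k}.$$

**Proof.** Put $q=\lceil15/\varepsilon\rceil$, and take the system of Proposition 4.4 with $s=\delta/D$. Its parameters depend only on $\varepsilon$. If $c$ is large enough, a suitable number of disjoint copies gives a system $\mathcal L$ that satisfies (2). The graph $G=G(\mathcal L,k,n)$ has clique number $k$ by Proposition 5.2.

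By Propositions 5.3 and 4.4, every rich set $P$ has
$$b(G,P)\ge\lfloor\bar\vartheta(G[P])\rfloor\ge q\kappa>k/\varepsilon .$$
So no rich set is bounded, and Proposition 6.1 applies. ∎

**Proposition 6.3.** *Assume NP ≠ coNP. For every $\varepsilon\in(0,1)$ there is $c$ with the following property. Let $b$ be any certifiable bounding function. Let $n(k)\ge ck$ be an integer function, bounded by a polynomial in $k$ and computable in time polynomial in $k$. Then for infinitely many $k$ there is a graph of order $n=n(k)$ and clique number $k$ on which every $(b,t)$-search with $t\le k/\varepsilon$ has size at least*
$$(n/k)^{(1-\varepsilon)k}.$$

**Proof.** Put $q=\lceil15/\varepsilon\rceil$, and use Proposition 4.3 with $s=\delta/D$. Let $c$ be the corresponding constant $c_0$, which depends only on $\varepsilon$. Suppose that the conclusion fails for all $k\ge k_0$.

Given a 3-CNF formula $\varphi$, build its system. Take a constant number of disjoint copies, so that $\kappa\ge\max\{q,k_0\}$. This preserves properties (a) and (b) of Proposition 4.3. Put $k=\lceil(1+\delta)\kappa\rceil$ and $n=n(k)$. Then (2) holds, and $G=G(\mathcal L,k,n)$ can be built in time polynomial in the length of $\varphi$. Consider the statement
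$$\text{some rich set }P\text{ has }b(G,P)\le k/\varepsilon.\tag{4}$$
Richness can be checked in polynomial time and $b$ is certifiable. We may take $\varepsilon$ rational, since decreasing it only strengthens the proposition. So (4) is an NP property of $\varphi$.

If $\varphi$ is satisfiable, Proposition 5.3 shows that every rich set contains a clique of at least $q\kappa>k/\varepsilon$ vertices. So (4) is false.

If $\varphi$ is unsatisfiable, then $\omega(G)=k$ by Proposition 5.2. By our supposition, $G$ has a $(b,t)$-search with $t\le k/\varepsilon$ and size below $(n/k)^{(1-\varepsilon)k}$. By Proposition 6.1 this search bounds a rich set. So (4) is true.

Thus unsatisfiability belongs to NP, and NP = coNP. ∎

The hypothesis of Proposition 6.3 is necessary. If NP = coNP, the clique number itself is certifiable, and every graph has a search of size 1.

## 7. Comparison of Running Times

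The following two upper bounds are standard. The second is that of Nešetřil and Poljak [18].

**Proposition 7.1.** *Let $G$ have order $n$ and clique number $k\ge1$.*

(a) *SEARCH makes at most $2(en/k)^k$ calls, for every bounding function and branching rule.*

(b) *The clique number can be found in time $n^{O(1)}(3en/k)^{0.792k}$. This is $n^{O(1)}(n/k)^{0.8k}$ when $n/k$ exceeds an absolute constant.*

**Proof.** (a) Each branching makes two calls and creates a nonempty clique $Q+v$ that no other branching creates. The number of cliques, including the empty one, is at most $\sum_{j\le k}\binom nj\le(en/k)^k$.

(b) Test for a $j$-clique for $j=1,2,\dots$, stopping at $k+1$. Write $j$ as a sum of three nearly equal parts. A $j$-clique corresponds to a triangle in the tripartite graph whose vertices are the cliques of these three sizes, two being adjacent when they are disjoint and their union is a clique. Each part has at most $(n+1)(3en/k)^{k/3}$ vertices. Triangles are detected by matrix multiplication, whose exponent is below $2.376$ [7]. ∎

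**Table 7-1. Worst cases when $k$ and $n/k$ exceed a constant depending on $\varepsilon$**

| Method | Lower bound | Upper bound | Condition for the lower bound |
|---|---|---|---|
| Search with any coloring | $(n/k)^{(1-\varepsilon)k}$ | $(n/k)^{(1+\varepsilon)k}$ | none |
| Search with $\lfloor\chi_f\rfloor$ or $\lfloor\bar\vartheta\rfloor$ | $(n/k)^{(1-\varepsilon)k}$ | $(n/k)^{(1+\varepsilon)k}$ | none |
| Search with any certifiable bound | $(n/k)^{(1-\varepsilon)k}$ | $(n/k)^{(1+\varepsilon)k}$ | NP ≠ coNP; infinitely many $k$; $n(k)$ as in Proposition 6.3 |
| Matrix multiplication | | $n^{O(1)}(n/k)^{0.8k}$ | |

The first three rows count subproblems, and the last counts time. They lead to three conclusions.

First, as $k$ and $n/k$ tend to infinity, the best and the worst coloring versions of SEARCH have the same worst case, $(n/k)^{(1+o(1))k}$ subproblems.

Second, take $\varepsilon=0.01$ and $n=ck$ for a large constant $c$. On the graphs of Proposition 6.2, every search with a coloring or theta bound is slower than matrix multiplication by a factor $2^{\Omega(n)}$.

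Third, unless NP = coNP, every certifiable bound suffers such a loss on infinitely many graphs. The constant in the exponent does not depend on the bound.

The constants in our construction are very large. It therefore gives no practical benchmark, and it does not improve the number $0.2$ of [13] when time is measured by $n$ alone. Our rules also do not allow the use of an exactly computed clique number of an arbitrary superset of $P$, as in the Russian doll search of Östergård [19]. Whether such reuse, or clause learning, lowers the worst-case exponent is not settled here.
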